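\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Bounding the Curvature of Deep Neural Networks\\ by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient explanation of a neural network is stable when the network's Hessian is small. Dombrowski, Anders, M\"uller and Kessel bounded the Frobenius norm of this Hessian in terms of the weights and the activation function. We give a short proof of their bound that computes neither the Hessian nor the gradient. We feed two inputs to the network, average them at some layer, and let that layer move from the first to the last. Each move produces one term of the bound. The same proof covers the larger nuclear norm and needs only spectral norms of the weights after the first layer.
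\end{abstract}

\section{Introduction}
A prediction $g(x)$ of a neural network is often explained by the gradient $h(x)=\nabla g(x)$. Small changes of the input can alter this explanation drastically~\cite{fragile,geometry}. The main theorem of Dombrowski et al.~\cite[Theorem~1]{source} limits the effect through an explicit bound on the Hessian of $g$, and so justifies weight decay and smooth activations as defenses.

Their proof writes out the second derivative of the network and then estimates it. In this paper, we show that the first of these two steps can be dropped. Our contributions are the following:
\begin{itemize}
\item We prove the theorem, with its exact constant and under its original assumptions, without a formula for any derivative of the network. The only identity we use about the layers is that affine maps preserve midpoints.
\item With no additional argument, we obtain a stronger inequality.
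\item We prove the companion result for ReLU networks~\cite[Theorem~2]{source} in one paragraph, without distributions, and remove its factor counting the kinks of a curve.
\end{itemize}
Figure~\ref{fig:idea} shows the idea behind the main proof.

\begin{figure}[ht]
\[
\left.
\begin{array}{c}
x+v\ \xrightarrow{\ \text{layers }1,\dots,m\ }\ a_m^+\\[1.5ex]
x-v\ \xrightarrow{\ \text{layers }1,\dots,m\ }\ a_m^-
\end{array}
\right\}\quad
\frac{a_m^++a_m^-}{2}\ \xrightarrow{\ \text{layers }m+1,\dots,L\ }\ y_m
\]
\caption{Averaging after layer $m$. For $m=0$ the output is $g(x)$, and for $m=L$ it is the mean of $g(x+v)$ and $g(x-v)$. The gap between these two values measures the curvature of $g$ along $v$.}
\label{fig:idea}
\end{figure}

\subsection{Related Work}
The earlier curvature bounds known to us start by differentiating the network. In~\cite{source}, the first and second derivatives are expanded into sums over neuron indices. Singla and Feizi~\cite{singla} derive a closed matrix formula for the Hessian and bound its spectral norm. The same calculation appears as a backward recursion in~\cite{botev,dangel,gruendler}. Srinivas et al.~\cite{srinivas} bound a normalized curvature using third-order tensors. Entesari et al.~\cite{entesari} avoid tensors: they apply the chain rule once and propagate Lipschitz constants of Jacobians in operator norms.

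The ingredients of our argument have their own history. Changing one stage at a time and adding up Taylor errors is Lindeberg's replacement method~\cite{lindeberg}. Averaging two inputs at a hidden layer is the operation of Manifold Mixup~\cite{mixup}. The product bound for Lipschitz constants of networks appears in~\cite{szegedy}. Second differences are a standard tool for semiconcave functions~\cite{cannarsa}, and a composition identity for them is applied to networks in~\cite{jet}. Closest in method are Ma et al.~\cite{ma}, who accumulate layer by layer the error of exchanging a dropout network with an expectation. Their estimate assumes a given error per layer and does not concern the Hessian. We are not aware of an earlier proof of the bound of~\cite{source} by averaging.

\section{Theoretical considerations}\label{sec:setup}
A fully-connected network $g:\R^N\to\R$ with $L$ layers is given by
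\begin{align}
a_0=x\,,&& z_l=W^{(l)}a_{l-1}+b^{(l)}\,,&& a_l=\sigma(z_l)\,,&& g(x)=a_L\,,\label{eq:net}
\end{align}
where $l=1,\dots,L$ and $\sigma$ acts componentwise. This is the model of~\cite[Appendix~A]{source}, with biases allowed. We write $\norm{\cdot}$ for the Euclidean norm of a vector, and $\norm{W}_2\le\norm{W}_F$ for the spectral and Frobenius norms of a matrix.

If $\sigma$ is twice differentiable, then so is $g$. As for every twice differentiable function, its Hessian $H=H(g)(x)$ is then symmetric and satisfies
\begin{align}
v^THv=\lim_{t\to0}\frac{g(x+tv)+g(x-tv)-2g(x)}{t^2}\,.\label{eq:limit}
\end{align}
These textbook facts do not require continuous second derivatives~\cite[Chapter~1, \S5]{cartan}. By~\eqref{eq:limit}, we can bound the Hessian by comparing three outputs of the network. Such a bound controls the explanation, since the mean value inequality gives
\[
\norm{h(x)-h(x_{\mathrm{adv}})}\le\sup_{u}\norm{H(g)(u)}_F\;\norm{x-x_{\mathrm{adv}}}\,.
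\]

\section{Bounds for robust explanations}
\subsection{Weights and activation functions}
In Appendix~\ref{app:main}, we prove the following statement. Inequality~\eqref{eq:main} is Theorem~1 of~\cite{source}, and the final sentence is the strengthening.

\begin{theorem}\label{thm:main}
Suppose that $\sigma$ is twice differentiable, with $|\sigma'|\le\Sigma_1$ and $|\sigma''|\le\Sigma_2$ on $\R$. At every input, the network~\eqref{eq:net} satisfies
\begin{align}
\norm{H(g)}_F\le\sum_{m=1}^L\left(\prod_{l=1}^m\norm{W^{(l)}}_F^2\prod_{l=m+1}^L\norm{W^{(l)}}_F\right)\Sigma_1^{L+m-2}\,\Sigma_2\,.\label{eq:main}
\end{align}
This remains true with the nuclear norm (the sum of the absolute eigenvalues) on the left and with $\norm{W^{(l)}}_2$ in place of $\norm{W^{(l)}}_F$ for all $l\ge2$.
\end{theorem}

The proof accounts for each factor of the $m$-th summand. The layers up to $m$ stretch the distance between two inputs. The $m$-th activation turns that distance into an error proportional to $\Sigma_2$ times its square, which is why these weights appear squared. The later layers stretch the error, so their weights appear once.

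\paragraph{Note on ReLU activations}
ReLU is not differentiable at zero, so Theorem~\ref{thm:main} does not apply to it. For this case, \cite{source} integrates a distributional Hessian along a curve. Appendix~\ref{app:relu} obtains a stronger result by comparing the two end points directly.

\subsection{Comparison of proofs}
Besides the original proof, the most direct route to~\eqref{eq:main} that we know uses the Hessian formula of~\cite{singla} or its recursive form~\cite{botev,dangel}. Once that formula is available, a few matrix norm estimates finish the argument. A self-contained proof must however first derive it, through the multivariate second-order chain rule and an induction on the depth, and must bound the Jacobians that occur in it. The route of~\cite{entesari} needs a composition rule for Jacobians, a bound for a single layer and the solution of a recursion, followed by a passage from the operator norm to the Frobenius norm.

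Our proof has no derivative formula to establish, no Jacobians or tensors to estimate, and no recursion to solve. It applies Taylor's theorem to the scalar function $\sigma$, adds up the differences between $L+1$ real numbers, and evaluates the result in an eigenbasis.

\section{Conclusion}
We have derived the Hessian bound of~\cite{source} by moving an average through the network. Passing an affine map is free, and passing an activation costs one scalar Taylor remainder per neuron. Summing these costs gives the published constant, and in fact a bound on the nuclear norm.

\appendix
\section{Proof of Theorem 1}\label{app:main}
Taylor's theorem with Lagrange remainder gives $|\sigma(s+d)+\sigma(s-d)-2\sigma(s)|\le\Sigma_2d^2$ for real $s,d$. Summing over components and using $\norm{u}\le\sum_i|u_i|$, we get for any two vectors $z^+,z^-$
\begin{align}
\left\lVert\frac{\sigma(z^+)+\sigma(z^-)}{2}-\sigma\!\left(\frac{z^++z^-}{2}\right)\right\rVert\le\frac{\Sigma_2}{8}\,\norm{z^+-z^-}^2\,.\label{eq:taylor}
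\end{align}

Fix $x,v\in\R^N$, and let $z_m^\pm,a_m^\pm$ be the values of~\eqref{eq:net} at the inputs $x\pm v$. Let $g_m$ be the network formed by layers $m+1,\dots,L$, so that $g_0=g$ and $g_L$ is the identity. The map $\sigma$ stretches distances by at most $\Sigma_1$, and the $l$-th affine map by at most $\norm{W^{(l)}}_2$. Hence, for $m\ge1$, we have $\norm{z_m^+-z_m^-}\le2p_m\norm{W^{(1)}v}$, and $g_m$ is $q_m$-Lipschitz, where
\[
p_m=\prod_{l=2}^m\big(\Sigma_1\norm{W^{(l)}}_2\big)\,,\qquad q_m=\prod_{l=m+1}^L\big(\Sigma_1\norm{W^{(l)}}_2\big)\,,
\]
and empty products equal $1$.

Now average after layer $m$, that is, put $y_m=g_m\big(\tfrac12(a_m^++a_m^-)\big)$ for $m=0,\dots,L$. Because affine maps preserve midpoints, for $m\ge1$ we have
\[
y_{m-1}=g_m\!\left(\sigma\!\left(\frac{z_m^++z_m^-}{2}\right)\right),\qquad\text{whereas}\qquad y_m=g_m\!\left(\frac{\sigma(z_m^+)+\sigma(z_m^-)}{2}\right).
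\]
So~\eqref{eq:taylor} gives $|y_m-y_{m-1}|\le\tfrac12\Sigma_2\,p_m^2q_m\norm{W^{(1)}v}^2$. Summing over $m$, with $C=\Sigma_2\sum_{m=1}^Lp_m^2q_m$, we obtain
\[
|g(x+v)+g(x-v)-2g(x)|=2\,|y_L-y_0|\le C\,\norm{W^{(1)}v}^2\,.
\]

By~\eqref{eq:limit}, it follows that $|v^THv|\le C\norm{W^{(1)}v}^2$ for every $v$. Apply this to an orthonormal basis of eigenvectors $v_i$ of $H$, with eigenvalues $\lambda_i=v_i^THv_i$:
\[
\norm{H}_F=\Big(\sum_i\lambda_i^2\Big)^{1/2}\le\sum_i|\lambda_i|\le C\sum_i\norm{W^{(1)}v_i}^2=C\,\norm{W^{(1)}}_F^2\,.
\]
The exponent of $\Sigma_1$ in $p_m^2q_m$ is $2(m-1)+(L-m)=L+m-2$. Thus $C\norm{W^{(1)}}_F^2$ is the right-hand side of~\eqref{eq:main} with spectral norms for $l\ge2$. Since $\norm{W^{(l)}}_2\le\norm{W^{(l)}}_F$, both claims follow.\hfill$\square$

\section{ReLU networks}\label{app:relu}
Let $\sigma(s)=\max(s,0)$ in~\eqref{eq:net}. As in~\cite{source}, the explanation $h$ is computed by the chain rule, with $\sigma'(s)$ taken to be $1$ for $s\ge0$ and $0$ otherwise. A \emph{kink} of a curve is a point on it, end points included, where a component of some $z_l$ vanishes. These zeros are what the proof in~\cite[Appendix~B]{source} sums over.

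\begin{theorem}
If a continuous curve from $x$ to $x_{\mathrm{adv}}$ has $K$ kinks, then
\[
\norm{h(x)-h(x_{\mathrm{adv}})}^2\le\min(K,1)\prod_{l=1}^L\norm{W^{(l)}}_F^2\,.
\]
\end{theorem}
Theorem~2 of~\cite{source} has $K$ in place of $\min(K,1)$ and also assumes that $g$ is constant on the curve. We use the standard expansion of the gradient over paths. Pintore and Despr\'es~\cite{pintore} use it to bound a single gradient by the entrywise absolute values $|W^{(l)}|$, and the same estimate applies to a difference of two gradients.

\paragraph{Proof:}
The chain rule gives $h_k(x)=\sum_\pi w_\pi\theta_\pi(x)$. Here $\pi$ runs over the paths from input $k$ to the output, $w_\pi$ is the product of the weights on $\pi$, and $\theta_\pi(x)\in\{0,1\}$ is the product of the values of $\sigma'$ on $\pi$. Since $|\theta_\pi(x)-\theta_\pi(x_{\mathrm{adv}})|\le1$,
\[
|h_k(x)-h_k(x_{\mathrm{adv}})|\le\sum_\pi|w_\pi|=\big(|W^{(L)}|\cdots|W^{(1)}|\big)_k\,.
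\]
The Frobenius norm is submultiplicative and ignores signs, so the row vector on the right has norm at most $\prod_l\norm{W^{(l)}}_F$. This settles the case $K\ge1$. If $K=0$, then by continuity every component of every $z_l$ keeps its sign along the curve. All $\theta_\pi$ are then constant on it, and $h(x)=h(x_{\mathrm{adv}})$.\hfill$\square$

\end{document}
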